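\documentclass[letterpaper,12pt]{scrartcl}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE The Optimal Degree of Strategyproofness for Ordinally Efficient and Symmetric Random Assignment with Many Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we ask how much strategyproofness an \emph{ordinally efficient} and \emph{symmetric} random assignment mechanism can keep.
\citet{BM01} showed that it cannot keep all of it, and \citet{MS21} proposed to measure what remains by a \emph{degree of strategyproofness} between $0$ and $1$.
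Our main result is that, with $n\geq 66$ agents and $n$ objects, the largest attainable degree is exactly $1/2$.
More generally, with $m\geq 32q+34$ objects of $q$ copies each and $qm$ agents, it is exactly $q/(q+1)$.
The \emph{Probabilistic Serial} (\emph{PS}) mechanism attains these values.

Two further results limit the alternatives.
First, with unit capacities and $n\geq 4$, no mechanism is \emph{swap monotonic}, \emph{lower invariant}, ordinally efficient, and symmetric; \citet{MS20} needed anonymity, neutrality, and non-bossiness for this conclusion.
Second, suppose that all agents value their $l$th choice at $u_l$, for one known decreasing sequence $u$, and consider all settings, including those with multiple copies and excess supply.
Ordinally efficient, envy-free, and truthful mechanisms exist in all of them if and only if PS is truthful in all of them.
With symmetry in place of envy-freeness, they exist in all of them only if $u$ converges geometrically, which excludes Borda utilities.
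\end{abstract}

\section{Model}

A \emph{setting} consists of a set $N$ of $n$ \emph{agents}, a set $M$ of $m$ \emph{objects}, and positive integer \emph{capacities} $(q_j)_{j\in M}$ with $n\leq\sum_j q_j$.
It is \emph{balanced} if $n=\sum_j q_j$.
Every agent $i$ reports a strict \emph{preference order} $P_i$ over $M$, and $\bm P=(P_i,P_{-i})$ is the resulting \emph{profile}.

An \emph{assignment} is a non-negative matrix $x=(x_{i,j})_{i\in N,j\in M}$ in which every row sums to $1$ and column $j$ sums to at most $q_j$.
In a balanced setting, all capacities are therefore used in full.
We call the probability $x_{i,j}$ agent $i$'s \emph{share} of $j$, and we say that $i$ \emph{holds} $j$ if $x_{i,j}>0$.
A \emph{mechanism} $\varphi$ maps profiles to assignments, and $\varphi_i(\bm P)$ denotes the row of agent $i$.

Under the \emph{Probabilistic Serial} mechanism \citep{BM01}, time runs from $0$ to $1$, and every agent eats at unit speed from the best object that is not yet exhausted.
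The amounts eaten are the shares.

\section{Properties of Mechanisms}

This section collects the axioms and a few elementary consequences that we use repeatedly.

\subsection{Ordinal Efficiency}

\begin{definition}[Ordinal Efficiency]
A row $y_i$ \emph{stochastically dominates} a row $x_i$ \emph{at $P_i$} if, for every $K$, it gives at least as much total probability to the first $K$ objects of $P_i$.
An assignment $y$ \emph{improves on} $x$ at $\bm P$ if $y\neq x$ and $y_i$ stochastically dominates $x_i$ at $P_i$ for all $i$.
A mechanism $\varphi$ is \emph{ordinally efficient} if there is no profile $\bm P$ at which some assignment improves on $\varphi(\bm P)$.
\end{definition}

The assignments of an ordinally efficient mechanism have the following two properties.
The first holds because the two agents could otherwise trade, and the second follows from the first.
\begin{description}
\item[(E1)] If an agent who prefers $j$ to $j'$ holds $j'$, then no agent who prefers $j'$ to $j$ holds $j$.
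\item[(E2)] If an agent who ranks $j$ last holds $j$, then no agent holds an object that it ranks below $j$.
\end{description}

The next lemma lets us pass from a setting to a smaller one.

\begin{lemma}\label{LEM:SUB}
Let $\varphi$ be ordinally efficient, and let $N'\subseteq N$ and $M'\subseteq M$ satisfy $|N'|=\sum_{j\in M'}q_j$.
There are reports for the agents outside $N'$ such that $\varphi$ assigns all of $M'$ to $N'$ whenever the agents in $N'$ rank $M'$ above all other objects.
\end{lemma}

\begin{proof}
Give the outside agents first choices in $M\setminus M'$ without exceeding any capacity.
Suppose that an agent in $N'$ holds an object outside $M'$.
We obtain an improvement by giving the outside agents their first choices, letting the agents in $N'$ keep their shares of $M'$, and filling up their rows with the remainder of $M'$.
\end{proof}

If the agents in $N'$ append $M\setminus M'$ to their reports in one fixed order, we obtain an ordinally efficient mechanism for the balanced setting $(N',M')$.
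We call it the \emph{restriction} of $\varphi$.

\subsection{Incentive Properties}

A utility function $u:M\to\mathbb R$ is \emph{consistent} with $P_i$ if it gives strictly higher values to objects that are ranked higher.
We then say that $\varphi$ is \emph{truthful for $u$} if, for every agent $i$ and all $P_{-i}$, the report $P_i$ maximizes the expected value of $u$ under $\varphi_i(\cdot,P_{-i})$.
A mechanism is \emph{strategyproof} if it is truthful for all such $u$.
The next two definitions are due to \citet{MS20,MS21}.

\begin{definition}[Swap Axioms]
Let $P_i$ rank $j$ directly above $j'$, let $P_i'$ arise from swapping the two, and write $x_i=\varphi_i(P_i,P_{-i})$ and $x_i'=\varphi_i(P_i',P_{-i})$.
The mechanism $\varphi$ is
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{swap monotonic} if $x_i\neq x_i'$ always implies $x_{i,j}>x'_{i,j}$ and $x_{i,j'}<x'_{i,j'}$,
\item \emph{upper invariant} if $x_i$ and $x_i'$ always agree on the objects that $P_i$ ranks above $j$,
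\item \emph{lower invariant} if $x_i$ and $x_i'$ always agree on the objects that $P_i$ ranks below $j'$.
\end{itemize}
\end{definition}

By repeated swaps, upper invariance implies that two reports with a common initial segment give the agent the same shares of the objects in that segment.
Lower invariance implies the same for final segments.

\begin{definition}[Partial Strategyproofness]
Let $r\in(0,1]$.
A utility function with values $u_1>\dots>u_m$ satisfies \emph{uniformly relatively bounded indifference}, URBI($r$), if
\[
u_{l+1}-u_m\leq r\,(u_l-u_m)\quad\text{for all }l<m.
\]
A mechanism is \emph{$r$-partially strategyproof} if it is truthful for all utility functions that satisfy URBI($r$).
Its \emph{degree of strategyproofness} is the largest such $r$, or $0$ if there is none.
\end{definition}

The requirement becomes stronger as $r$ grows, and $r=1$ is strategyproofness.
Our impossibility result uses only the following consequences, which go back to \citet{MS21}.

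\begin{lemma}\label{LEM:SWAP}
Let $0<r<1$ and let $\varphi$ be $r$-partially strategyproof.
Then $\varphi$ is upper invariant.
Moreover, for every swap as above in which $j'$ is not the last choice under $P_i$,
\begin{equation}\label{EQ:SWAP}
x_{i,j}-x'_{i,j}\geq 0
\qquad\text{and}\qquad
x_{i,j}-x'_{i,j}\geq r\,(x'_{i,j'}-x_{i,j'}).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_i:j_1\succ\dots\succ j_m$, let $K<m$, and let $0<\delta<1$.
The utilities $u_l=r^l$ for $l\leq K$, $u_l=\delta r^l$ for $K<l<m$, and $u_m=0$ satisfy URBI($r$).
As $\delta\to0$, truthfulness yields $\sum_{l\leq K}r^l(x_{i,j_l}-x'_{i,j_l})\geq0$.
Let $j=j_p$.
For $K<p$, exchanging the roles of $P_i$ and $P_i'$ gives the opposite inequality, and upper invariance follows.
The cases $K=p$ and $K=p+1$ then give (\ref{EQ:SWAP}).
\end{proof}

\subsection{Fairness Properties}

\begin{definition}[Symmetry and Envy-freeness]
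A mechanism $\varphi$ is \emph{symmetric} if $P_i=P_h$ implies $\varphi_i(\bm P)=\varphi_h(\bm P)$.
It is \emph{envy-free} if $\varphi_i(\bm P)$ stochastically dominates $\varphi_h(\bm P)$ at $P_i$ for all profiles $\bm P$ and all agents $i,h$.
\end{definition}

Envy-freeness implies symmetry.
Observe that the restriction of a mechanism inherits symmetry, each of the swap axioms, and the inequalities (\ref{EQ:SWAP}).

\section{Prior Results}

We recall three prior results.
The first and the third are stated for unit capacities and $m=n$.

\begin{theorem*}[\citealp{BM01}]
For $n\geq4$, strategyproofness, ordinal efficiency, and symmetry are incompatible.
\end{theorem*}

\begin{theorem*}[\citealp{MS21}]
Strategyproofness is equivalent to the conjunction of the three swap axioms.
In a given setting, $r$-partial strategyproofness for some $r>0$ is equivalent to the conjunction of swap monotonicity and upper invariance.
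\end{theorem*}

\begin{theorem*}[\citealp{MS20}]
For $n\geq4$, an ordinally efficient and lower invariant mechanism cannot be upper invariant and symmetric.
Nor can it be swap monotonic, anonymous, neutral, and non-bossy.\footnote{Anonymity and neutrality mean that the names of the agents and of the objects are irrelevant. Non-bossiness means that a swap which leaves an agent's own row unchanged leaves all rows unchanged.}
\end{theorem*}

Related impossibilities were proved by \citet{Zhou90} for cardinal mechanisms and by \citet{Martini16}, \citet{Nesterov17}, and \citet{CY20} for other combinations of ordinal axioms.
They show that an incentive property must fail, but they do not determine by how much.

On the positive side, PS is ordinally efficient and envy-free in every setting \citep{BM01,KM10}.
\citet{KM10} showed that it is truthful for any given utility function once all capacities are large enough.
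\citet{MS21} showed that its degree of strategyproofness is positive in every setting and equals $3/4$ with three agents and three objects.
\citet{WWZ20} bounded the factor by which a manipulation of PS can raise an agent's utility.
These results concern one mechanism, and they leave open whether another ordinally efficient and symmetric mechanism has better incentives.
The characterization of PS by ordinal efficiency, envy-freeness, and upper invariance \citep{HHKKU14} does not settle this either, because symmetry is much weaker than envy-freeness.

\section{The Limits of Strategyproofness under Ordinal Efficiency}

A designer who insists on ordinal efficiency and symmetry must relax strategyproofness, and would like to relax it as little as possible.
Sections \ref{SEC:PS} and \ref{SEC:MAIN} solve this problem exactly, in terms of the degree of strategyproofness, for settings with enough agents and enough objects of the smallest capacity.
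We then examine two other relaxations.
Section \ref{SEC:LI} gives up upper invariance instead of lower invariance, and Section \ref{SEC:SCALE} requires truthfulness for only one scale of utilities.

\subsection{A Guarantee for Probabilistic Serial}\label{SEC:PS}

\begin{theorem}\label{THM:PS}
In every setting in which all capacities are at least $q\geq 1$, PS is $\frac{q}{q+1}$-partially strategyproof.
\end{theorem}

Like \citet{KM10}, we follow the effect of a misreport on the times at which objects run out.
The point is to charge every delay to a loss that the manipulator has suffered.

\begin{proof}
Fix an agent $i$ and the reports of the others.
Let $x$ be the assignment when $i$ reports its true order $P_i:j_1\succ\dots\succ j_m$.
Let $\tau_j$ be the time at which $j$ is exhausted, with $\tau_j=1$ if this does not happen before time $1$.
For an agent $h$, let $s_{h,j}$ be the largest $\tau_{j'}$ among the objects $j'$ that $h$ ranks above $j$, or $0$ if there are none.
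Then $x_{h,j}=(\tau_j-s_{h,j})^+$, where $z^+=\max\{z,0\}$.
Primes denote the same quantities under some misreport of $i$.
Define $i$'s \emph{losses} $\ell_j=(x_{i,j}-x'_{i,j})^+$ and \emph{gains} $g_j=(x'_{i,j}-x_{i,j})^+$.

\begin{description}
\item[$I$: Delays.]
We show by induction on $\tau_j$ that every object $j$ with $\tau_j<1$ satisfies
\begin{equation}\label{EQ:DELAY}
\tau_j'\leq\tau_j+\frac1q\sum_{j':\,\tau_{j'}\leq\tau_j}\ell_{j'}.
\end{equation}
Let $H$ be the set of agents other than $i$ who hold $j$ in $x$.
Since $j$ is exhausted and every share of it is less than $1$, at least $q_j+1$ agents hold it.
Thus $|H|\geq q$.

Put $\Lambda=\frac1q\sum_{j':\,\tau_{j'}<\tau_j}\ell_{j'}$ and $d=\tau_j'-\tau_j-\Lambda$.
Every object that an agent $h\in H$ ranks above $j$ is exhausted strictly before $\tau_j$, so $s'_{h,j}\leq s_{h,j}+\Lambda$ by the induction hypothesis.
Hence $x'_{h,j}\geq\tau_j'-s'_{h,j}\geq x_{h,j}+d$.
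Because
\[
x'_{i,j}+\sum_{h\in H}x'_{h,j}\leq q_j=x_{i,j}+\sum_{h\in H}x_{h,j},
\]
we get $|H|\,d\leq\ell_j$.
Therefore $d\leq\ell_j/q$, which proves (\ref{EQ:DELAY}).

\item[$II$: Cumulative gains.]
Let $G_K$ and $L_K$ be the sums of the gains and of the losses over $j_1,\dots,j_K$, with $G_0=L_0=0$.
In $x$, agent $i$'s total share of these objects is $t=\max_{l\leq K}\tau_{j_l}$.
In $x'$, it is $t+G_K-L_K$, and it is at most $\max_{l\leq K}\tau'_{j_l}$.

If $t=1$, then $G_K\leq L_K$.
If $t<1$, observe that $i$ does not hold in $x$ any object $j\notin\{j_1,\dots,j_K\}$ with $\tau_j\leq t$, so $\ell_j=0$ for these objects.
Then (\ref{EQ:DELAY}) gives $G_K-L_K\leq L_K/q$.
In both cases, $rG_K\leq L_K$ for $r=q/(q+1)$.
Since $g_{j_K}=0$ or $\ell_{j_K}=0$, we even have
\[
rG_K\leq L_{K-1}\quad\text{for }K=1,\dots,m.
\]

\item[$III$: Utilities.]
Let $u_1>\dots>u_m$ satisfy URBI($r$).
Normalize $u_m=0$ and put $u_{m+1}=0$.
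Summation by parts yields
\begin{align*}
\sum_{l=1}^m u_l\,g_{j_l}
&=\sum_{K=1}^m(u_K-u_{K+1})\,G_K
\leq\frac1r\sum_{K=1}^m(u_K-u_{K+1})\,L_{K-1}\\
&=\frac1r\sum_{l=1}^m u_{l+1}\,\ell_{j_l}
\leq\sum_{l=1}^m u_l\,\ell_{j_l}.
\end{align*}
\end{description}
Thus the misreport does not raise $i$'s expected utility.
\end{proof}

The guarantee does not depend on the number of agents or objects.
In particular, an agent whose utility above its last choice at least halves from each rank to the next cannot manipulate PS in any setting.

\subsection{A Matching Impossibility Result}\label{SEC:MAIN}

We now show that the constant in Theorem \ref{THM:PS} is a barrier for all ordinally efficient and symmetric mechanisms.

\begin{theorem}\label{THM:MAIN}
Consider a setting with at least $32q+34$ objects of capacity exactly $q$ and at least $q(32q+34)$ agents.
For $r>\frac{q}{q+1}$, no mechanism is $r$-partially strategyproof, ordinally efficient, and symmetric.
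\end{theorem}

The idea is to let $q+1$ agents compete for an object $b$ whose supply falls short of their demand by $\varepsilon$.
Each of them can remove the entire shortage by first claiming $\varepsilon$ of its next choice $a$, and this costs it only $q\varepsilon/(q+1)$ of $b$.
A mechanism could deter this by giving some $a$ to truthful agents as well.
The main task is to rule out such compensation.
We do so in Steps $III$ and $IV$, the latter of which resembles the budget balance argument of \citet{Walker80}.

\begin{proof}
Suppose that $\varphi$ has the three properties.
We may assume that $r<1$, and we have $r>1/2$.
Put
\[
\lambda=16q+17,\qquad\varepsilon=\frac1\lambda,\qquad\eta=\frac{2}{\lambda-1}=\frac{1}{8(q+1)}.
\]
By Lemmas \ref{LEM:SUB} and \ref{LEM:SWAP}, we can pass to a restriction with $m=2\lambda$ objects of capacity $q$ and $n=2q\lambda$ agents that is ordinally efficient, symmetric, and upper invariant, and that satisfies (\ref{EQ:SWAP}).

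Divide the objects into a set $S$ of $32$ objects, two objects $a$ and $b$, and the set $Z$ of the remaining $32q$ objects.
Fix an order within $S$ and an order within $Z$.
We use only four reports:
\[
\begin{array}{rlcrl}
[ba]:&S\succ b\succ a\succ Z,&\qquad&[ab]:&S\succ a\succ b\succ Z,\\
{[a]}:&S\succ a\succ Z\succ b,&&[\,]:&S\succ Z\succ a\succ b.
\end{array}
\]
Choose disjoint sets of agents $A$ and $B$ with $|A|=q\lambda-1$ and $|B|=q+1$.
The remaining agents are \emph{bystanders}.
Let $\bm P^*$ be the profile in which $A$ reports $[a]$, $B$ reports $[ba]$, and the bystanders report $[\,]$.
For $T\subseteq A$, let $\bm P^T$ arise from $\bm P^*$ when the agents in $T$ switch to $[ab]$.

\begin{description}
\item[$I$:] \emph{At every profile of these four reports, every agent has share $1/m$ of each object in $S$.}

We use induction on the number of agents who do not report $[\,]$.
By upper invariance, each of them has the shares of $S$ that it would have after switching to $[\,]$, and these are $1/m$ by the induction hypothesis.
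The agents who report $[\,]$, if any, divide the remainder equally by symmetry.
Since $q=n/m$, their shares are $1/m$ as well.

Consequently, each agent's shares outside $S$ add up to $w=1-16/\lambda$, where
\begin{equation}\label{EQ:SHORT}
(q+1)\,w=q+\varepsilon\qquad\text{and}\qquad 1/2<w<1.
\end{equation}

\item[$II$:] \emph{If every agent in $A$ reports $[a]$ or $[ab]$, then no agent who reports $[\,]$ holds $a$.}

Since $|A|\,w>2q$, the objects $a$ and $b$ cannot fill the rows of $A$.
Hence some agent in $A$ holds an object $z\in Z$.
This agent prefers $a$ to $z$, whereas $[\,]$ ranks $z$ above $a$, so (E1) applies.

\item[$III$:] \emph{If $T\neq\emptyset$, then the agents in $T$ hold $b$ at $\bm P^T$.}

Let $W=B\cup T$, let $Y$ be the smaller of the sets $B$ and $T$ (either one in case of a tie), and let $J=|Y|\leq q+1$.
Number the members of $Y$.
For $k=0,\dots,J$, let $\bm Q^k$ arise from $\bm P^T$ when all but the first $k$ members of $Y$ adopt the report of $W\setminus Y$.
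Thus $\bm Q^J=\bm P^T$, and all of $W$ submit the same report at $\bm Q^0$.
We make three observations about these profiles.
\begin{enumerate}
\item \emph{An agent who reports $[ab]$ has share at most $\eta$ of $a$.}
At least $|A|-(q+1)=q(\lambda-1)-2$ other agents report $[a]$ or $[ab]$.
By choosing the more frequent of these two reports, the agent belongs to a group of at least $q(\lambda-1)/2$ agents with identical reports.
By symmetry, its share of $a$ is then at most $2/(\lambda-1)$.
By upper invariance, this share is the same under both reports.

\item \emph{All of $b$ is assigned to $W$.}
Otherwise, $b$ is held by an agent outside $W$, who ranks it last.
By (E2) and the first observation, every member of $W$ then has share at least $w-\eta$ of $b$.
This is infeasible, because $|W|\geq q+2$ and
\[
(q+2)(w-\eta)=q+\varepsilon+w-(q+2)\eta>q.
\]

\item \emph{Between $\bm Q^{k-1}$ and $\bm Q^k$, the share of $b$ of the agent who changes its report moves by at most $\eta/r$.}
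Let $y$ be its row under $[ab]$ and $y'$ its row under $[ba]$.
The first inequality in (\ref{EQ:SWAP}), applied at $[ba]$, gives $y'_b\geq y_b$.
The second, applied at $[ab]$, gives $r(y'_b-y_b)\leq y_a-y'_a\leq\eta$.
\end{enumerate}
At $\bm Q^k$, let $v_k$ be the common share of $b$ of the first $k$ members of $Y$, and let $v_k'$ be that of the other members of $W$.
Put $\mu=q/|W|$.
The second observation gives $v_0'=\mu$.
For $k\geq1$, the second and third observations give
\[
|v_k'-\mu|=\frac{k}{|W|-k}\,|v_k-\mu|\leq|v_k-\mu|\leq|v'_{k-1}-\mu|+\frac\eta r.
\]
Thus $v_J$ and $v_J'$ both lie within $J\eta/r$ of $\mu$, and
\[
|v_J-v_J'|\leq\frac{2(q+1)\eta}{r}=\frac1{4r}<\frac12.
\]
If the agents in $T$ did not hold $b$, these two shares would be $0$ and $q/(q+1)\geq1/2$, a contradiction.

\item[$II\,\&\,III\rightarrow IV$:] \emph{At $\bm P^*$, no agent in $B$ holds $a$.}

Let $T\neq\emptyset$.
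At $\bm P^T$, the agents in $T$ prefer $a$ to $b$ and hold $b$, so by (E1) no agent in $B$ holds $a$.
By $II$, all of $a$ is assigned to $A$.

We claim that, for every non-empty $T$, each agent in $A$ has share $q/|A|$ of $a$ at $\bm P^T$.
For $T=A$, this is symmetry.
We proceed by downward induction on $|T|$.
An agent $h\in A\setminus T$ has the same share of $a$ as at $\bm P^{T\cup\{h\}}$ by upper invariance, and this share is $q/|A|$.
The members of $T$ divide the remainder equally, which proves the claim.

Finally, every $h\in A$ has the same share of $a$ at $\bm P^*$ as at $\bm P^{\{h\}}$, again by upper invariance.
These shares add up to $q$, so nothing is left for $B$.

\item[$II\rightarrow V$:] \emph{If an agent $i\in B$ deviates from $\bm P^*$ to $[ab]$, it gets $\varepsilon$ of $a$ and $w-\varepsilon$ of $b$.}

First let $i$ report $[a]$.
The other $q$ agents in $B$ can absorb at most $qw<q$ of $b$, so $b$ is held by an agent who ranks it last.
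By (E2), these $q$ agents do not hold $a$, and by $II$, neither do the bystanders.
The $q\lambda$ agents who report $[a]$ therefore have share $\varepsilon$ of $a$ each.

Now let $i$ report $[ab]$.
By upper invariance, its share of $a$ remains $\varepsilon$.
If an agent outside $B$ holds $b$, then (E2) shows that $i$ holds nothing below $b$, so its share of $b$ is $w-\varepsilon$.
Otherwise, all of $b$ is assigned to $B$, and by (\ref{EQ:SHORT}) the share of $i$ is at least $q-qw=w-\varepsilon$.
It cannot be larger.
\end{description}
At $\bm P^*$, agent $i$ has no share of $a$ by $IV$, and its share of $b$ is at most $q/(q+1)=w-\varepsilon/(q+1)$ by symmetry.
By $V$, swapping $b$ and $a$ gains it $\varepsilon$ of $a$ and costs it at most $q\varepsilon/(q+1)$ of $b$.
Now (\ref{EQ:SWAP}) gives $r\varepsilon\leq q\varepsilon/(q+1)$, a contradiction.
\end{proof}

Theorems \ref{THM:PS} and \ref{THM:MAIN} combine to give our main result.

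\begin{corollary}\label{COR:MAIN}
Let $q$ be the smallest capacity in a setting.
Suppose that at least $32q+34$ objects have this capacity and that there are at least $q(32q+34)$ agents.
Then the largest degree of strategyproofness of any ordinally efficient and symmetric mechanism is $q/(q+1)$, and PS attains it.
In particular, with unit capacities and $n\geq66$, the largest degree is $1/2$.
\end{corollary}

In these settings, weakening envy-freeness to symmetry does not raise the attainable degree at all, and neither does admitting mechanisms that are bossy or not neutral.
Some condition on the size of the setting is needed, since for $n=m=3$ and unit capacities Random Serial Dictatorship is strategyproof, ordinally efficient, and symmetric \citep{BM01}.
We have not optimized the number $32q+34$, and we do not determine the optimal degree below it.

\subsection{An Impossibility Result without Upper Invariance}\label{SEC:LI}

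Partial strategyproofness keeps upper invariance and gives up lower invariance.
The result of \citet{MS20} leaves room for a mechanism that makes the opposite choice, provided that it violates anonymity, neutrality, or non-bossiness.
We show that there is none.
Our choice of profiles was suggested by the arguments of \citet{AK17} for agents with multi-unit demands.

\begin{theorem}\label{THM:LI}
With unit capacities and $n\geq4$, no mechanism is swap monotonic, lower invariant, ordinally efficient, and symmetric.
\end{theorem}

\begin{proof}
Suppose that $\varphi$ is such a mechanism.
By Lemma \ref{LEM:SUB}, we may assume that there are four agents and four objects $a,b_1,b_2,c$.
All reports below rank $b_1$ directly above $b_2$.
We treat this pair as one object $b$ of capacity $2$, to which (E1) still applies, and we write $abc$ for $a\succ b_1\succ b_2\succ c$, and so on.
We use two observations.
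\begin{description}
\item[(O1)] If an agent does not hold $a$ when it reports $bac$, then it has the same row when it reports $bca$.
This follows from swap monotonicity, since its share of $a$ cannot fall.
\item[(O2)] If at least two agents report $abc$ and the others report $bac$ or $bca$, then the latter do not hold $a$.
Otherwise, by (E1), the former do not hold $b$.
The at most two other agents must then absorb both units of $b$, which leaves no room for $a$ in their rows.
\end{description}
Now consider the following profiles.
\begin{description}
\item[$I$:] $(bac,bac,bca,bca)$.
By (E1), agents 1 and 2 do not hold $c$, or agents 3 and 4 do not hold $a$.
Exchanging the names of $a$ and $c$ and of the two pairs of agents preserves this profile and the axioms, and it exchanges the two cases.
We may therefore assume that agents 1 and 2 do not hold $c$.

\item[$II$:] $(abc,abc,abc,abc)$.
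By symmetry, every agent has share $1/4$ of $c$.

\item[$II\rightarrow III$:] $(abc,abc,abc,bca)$.
Let agent 4 move from $abc$ to $bac$ and then to $bca$.
The first move preserves its share of $c$ by lower invariance, and the second does so by (O2) and (O1).
By symmetry, every agent has share $1/4$ of $c$.
The same holds if agent 3 moves instead.

\item[$III\rightarrow IV$:] $(abc,abc,bca,bca)$.
The same two moves show that agents 3 and 4 each have share $1/4$ of $c$.
By symmetry, so do agents 1 and 2.

\item[$I\,\&\,IV\rightarrow V$:] $(abc,bac,bca,bca)$.
By lower invariance, agent 1 does not hold $c$, and agent 2 has share $1/4$ of $c$.
If agent 2 held $a$, then agent 1 would not hold $b$ by (E1) and would thus have all of $a$, which is infeasible.
So agent 2 has no share of $a$ and share $3/4$ of $b$.

\item[$V\rightarrow VI$:] $(abc,bca,bca,bca)$.
By (O1), agent 2 still has share $3/4$ of $b$, and by symmetry so do agents 3 and 4.
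\end{description}
This requires $9/4>2$ units of $b$, a contradiction.
\end{proof}

We can now say exactly which parts of strategyproofness can be kept.

\begin{corollary}
With unit capacities and $m=n\geq4$, a set of swap axioms is compatible with ordinal efficiency and symmetry if and only if it does not contain lower invariance together with another swap axiom.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{THM:LI} and the first impossibility of \citet{MS20}.
PS is swap monotonic and upper invariant \citep{MS21}.
It remains to construct a mechanism for lower invariance alone.

For $k=m,m-1,\dots,1$, consider the assignments that agree with all shares fixed so far.
Among them, minimize the sum of the squares of the agents' shares of their $k$th choices, and fix these $n$ shares.
They are unique by strict convexity, so the mechanism is symmetric.
They depend only on the objects that the agents rank in positions $k,\dots,m$, so it is lower invariant.
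Suppose that $y$ improves on the outcome $x$, and let $k$ be the largest rank at which the two differ for some agent.
Then $y$ is admissible in round $k$.
It gives every agent weakly less of its $k$th choice than $x$ does, and some agent strictly less.
This contradicts minimality.
\end{proof}

\subsection{Impossibility Results for a Single Utility Scale}\label{SEC:SCALE}

One might suspect that the difficulty lies in serving many preference intensities at once.
We therefore let the designer know the intensities and tailor the mechanism to them, in the spirit of the work of \citet{Lederer21} on voting.
No swap axiom is imposed in this section.

A \emph{scale} is a strictly decreasing sequence $u=(u_1,u_2,\dots)$ of real numbers.
A mechanism is \emph{$u$-truthful} if it is truthful for agents who value their $l$th choice at $u_l$ for all $l$.
Define
\[
\rho(u)=\sup_{l+1<K}\frac{u_{l+1}-u_K}{u_l-u_K}.
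\]
Then $\rho(u)\leq r$ means that $(u_1,\dots,u_m)$ satisfies URBI($r$) for every $m$.
If $\rho(u)<1$, then $u$ has a finite limit $u_\infty$, and $u_l-u_\infty\leq\rho(u)^{l-1}(u_1-u_\infty)$.
Hence $\rho(u)=1$ for the Borda scale $u_l=-l$, for every other concave scale, and for $u_l=1/l$.

\begin{theorem}\label{THM:SCALE}
Let $u$ be a scale.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Every setting admits a $u$-truthful, ordinally efficient, and envy-free mechanism if and only if $\rho(u)\leq1/2$. In this case, PS is such a mechanism.
\item If $\rho(u)=1$, then some setting with capacities at most $2$ (not necessarily balanced) admits no $u$-truthful, ordinally efficient, and symmetric mechanism.
\end{enumerate}
\end{theorem}

The proof rests on the fact that a large setting can simulate a small one in which the objects occupy ranks of our choice.

\begin{lemma}\label{LEM:EMBED}
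Fix a setting with three objects and capacities at most $Q$.
For each order $P$ of these objects, fix ranks $k_1^P<k_2^P<k_3^P$.
Suppose that every setting with capacities at most $Q$ admits a $u$-truthful, ordinally efficient, and symmetric mechanism.
Then the fixed setting admits an ordinally efficient and symmetric mechanism that, for each $P$, is truthful for the utility function with order $P$ and values $u_{k_1^P},u_{k_2^P},u_{k_3^P}$.
The same holds with envy-freeness in place of symmetry.
\end{lemma}

\begin{proof}
Let $K=\max_P k_3^P$.
Form a large setting from $R$ disjoint copies of the fixed setting and $K-3$ \emph{extra} objects of capacity $1$.
An agent extends its order $P$ as follows.
It puts the three objects of its own copy at the ranks $k_1^P,k_2^P,k_3^P$, fills the other ranks up to $K$ with the extra objects, and lists the objects of the other copies last.
Both kinds of added objects appear in a fixed order.
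Let $\varphi^R$ be a mechanism for the large setting with the assumed properties.

At profiles of extended orders, no agent holds an object of another copy.
Otherwise, we could remove all such shares and fill up every row from the agent's own copy, which would be an improvement.

Let $\Pi$ be the number of profiles of the fixed setting, and draw one for each copy, uniformly and independently.
Some copy receives an expected amount of at most $K/R$ of the extra objects.
We can fix the profiles of all other copies so that this remains true.
Then this copy receives at most $\Pi K/R$ of the extra objects at each of its own profiles $\bm P$.
Let $\psi^R(\bm P)$ be the matrix of its agents' shares of its own objects.
Along a subsequence $R\to\infty$, these matrices converge for all $\bm P$, and the limits $\psi(\bm P)$ are assignments of the fixed setting.
Since the shares of the extra objects vanish and their utilities lie in $[u_K,u_1]$, the conditions for truthfulness and for symmetry or envy-freeness pass to $\psi$.

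Finally, suppose that $y$ improves on $x=\psi(\bm P)$.
Entries that decrease from $x$ to $y$ are positive in $x$, and columns whose sums increase have spare capacity in $x$.
For large $R$ in the subsequence, we can therefore add $(y-x)/2$ to the block $\psi^R(\bm P)$ without losing feasibility.
This improves on the assignment of $\varphi^R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:SCALE}]
\emph{Part 1.}
If $\rho(u)\leq1/2$, then PS is $u$-truthful by Theorem \ref{THM:PS}.
Suppose that $\rho(u)>1/2$ and that the mechanisms exist.
Some three values of $u$ can be normalized to $(1,r,0)$ with $r>1/2$.
Choose $k\geq2$ with $r>(k+1)/(2k)$, and consider $k+1$ agents and objects $a,b,c$ with capacities $1,1,k-1$.
Lemma \ref{LEM:EMBED} gives an ordinally efficient and envy-free mechanism that is truthful for the values $(1,r,0)$.
Let agent 1 have the order $bac$, let agent 2 report $abc$, and let the others report $acb$.
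(For $k=2$, this is the motivating example of \citet{MS21}.)
\begin{description}
\item[$I$:] Let agent 1 be truthful.
If an agent who reports $acb$ held $b$, then agent 1 would have all of $b$ by (E2), which is infeasible.
So agents 1 and 2 share $b$.
Agent 1 does not hold $a$: either agent 2 holds $b$ and (E1) applies, or agent 1 has all of $b$.
By envy-freeness, each of the other $k$ agents has share $1/k$ of $a$, and agents 1 and 2 have the same total share of $\{a,b\}$.
Hence agent 1 has share $(k+1)/(2k)$ of $b$, and this is its expected utility.

\item[$II$:] Let agent 1 report $abc$.
By envy-freeness, every agent has share $1/(k+1)$ of $a$.
If an agent who reports $acb$ held $b$, then agents 1 and 2 would each have share $k/(k+1)$ of $b$ by (E2), which is infeasible.
So both have share $1/2$ of $b$, and the expected utility of agent 1 is $1/2+r/(k+1)$.
\end{description}
By the choice of $k$, the misreport is profitable, a contradiction.

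\medskip\noindent
\emph{Part 2.}
Suppose that all settings with capacities at most $2$ admit such a mechanism.
Since $\rho(u)=1$, there are triples of values of $u$ that normalize to $(1,1-s,0)$ and to $(1,1-t,0)$, where $0<s\leq1/20$ and $0<t\leq s/25$.
Consider four agents and objects $a,b,c$ with capacities $1,2,1$.
Lemma \ref{LEM:EMBED} gives an ordinally efficient and symmetric mechanism that is truthful for the orders $bac$ and $bca$ with values $(1,1-s,0)$ and for the other orders with values $(1,1-t,0)$.

We follow the proof of Theorem \ref{THM:LI}.
Observation (O2) used only ordinal efficiency.
To recover (O1), let an agent's shares of $(a,b)$ be $(0,\beta)$ under $bac$ and $(\alpha',\beta')$ under $bca$.
The two truthfulness conditions read
\[
\beta-\beta'\geq(1-s)\alpha'\qquad\text{and}\qquad s(\beta'-\beta)\geq(1-s)\alpha',
\]
so $\alpha'=0$ and $\beta'=\beta$.
To replace lower invariance, let an agent's shares of $(a,b)$ be $(\alpha_0,\beta_0)$ under $abc$ and $(\alpha,\beta)$ under $bac$.
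Then truthfulness implies
\begin{equation}\label{EQ:APPROX}
\beta_0+(1-s)(\alpha_0-\alpha)\leq\beta\leq\beta_0+\frac{\alpha_0}{1-t}.
\end{equation}
We now revisit the six profiles.
\begin{description}
\item[$I$:] As before, we may assume that agents 1 and 2 do not hold $c$.

\item[$II\rightarrow III$:] At $II$, all shares of $(a,b)$ are $(1/4,1/2)$.
By (O2), (\ref{EQ:APPROX}), and (O1), the agent who reports $bca$ at $III$ has share at least $3/4-s/4$ of $b$.
Each other agent has share $1/3$ of $a$ and share at most $5/12+s/12$ of $b$.

\item[$III\rightarrow IV$:] In the same way, agents 3 and 4 each have a share of $b$ of at most
\[
\frac5{12}+\frac s{12}+\frac1{3(1-t)}\leq\frac34+\frac s{12}+\frac t2.
\]
Agents 1 and 2 each have share $1/2$ of $a$ and share at least $1/4-s/12-t/2$ of $b$.

\item[$I\,\&\,IV\rightarrow V$:] Let $(\alpha,\beta)$ be agent 2's shares of $(a,b)$.
Agent 1 could induce profile $I$, so its expected utility is at least $1-t$.
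If $\alpha>0$, then agent 1 does not hold $b$ by (E1), and so its share of $a$ is at least $1-t$.
Hence $\alpha\leq t$ in any case, and (\ref{EQ:APPROX}) gives
\[
\beta\geq\frac34-\frac{7s}{12}-\frac{3t}2>0.71.
\]

\item[$V\rightarrow VI$:] By symmetry, agent 2 has share at most $2/3$ of $b$, so its expected utility is at most $1-s+2s/3$.
Reporting $bac$ would induce profile $V$ and give it $\beta+(1-s)(1-\alpha-\beta)\geq1-s+s\beta-t$.
\end{description}
Truthfulness requires $\beta\leq2/3+t/s<0.71$, a contradiction.
\end{proof}

The second part shows that the conflict found by \citet{Zhou90} and \citet{BM01} does not need a rich domain of utilities.
In a suitable setting, it arises even if all agents are known to minimize their expected rank.
It also shows that a bound on indifference is necessary: a scale that can be served in all settings must satisfy URBI($r$) for some $r<1$.
Under envy-freeness, the critical value of $r$ is $1/2$.
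Under symmetry alone, we leave open which scales with $1/2<\rho(u)<1$ can be served.

\begin{thebibliography}{99}

\bibitem[Aziz and Kasajima(2017)]{AK17}
Aziz, H., and Y. Kasajima. 2017. ``Impossibilities for Probabilistic Assignment.'' \emph{Social Choice and Welfare} 49: 255--275.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, A., and H. Moulin. 2001. ``A New Solution to the Random Assignment Problem.'' \emph{Journal of Economic Theory} 100: 295--328.

\bibitem[Chun and Yun(2020)]{CY20}
Chun, Y., and K. Yun. 2020. ``Upper-Contour Strategy-Proofness in the Probabilistic Assignment Problem.'' \emph{Social Choice and Welfare} 54: 667--687.

\bibitem[Hashimoto et~al.(2014)]{HHKKU14}
Hashimoto, T., D. Hirata, O. Kesten, M. Kurino, and M.~U. \"Unver. 2014. ``Two Axiomatic Approaches to the Probabilistic Serial Mechanism.'' \emph{Theoretical Economics} 9: 253--277.

\bibitem[Kojima and Manea(2010)]{KM10}
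Kojima, F., and M. Manea. 2010. ``Incentives in the Probabilistic Serial Mechanism.'' \emph{Journal of Economic Theory} 145: 106--123.

\bibitem[Lederer(2021)]{Lederer21}
Lederer, P. 2021. ``Strategyproof Randomized Social Choice for Restricted Sets of Utility Functions.'' In \emph{Proceedings of the 30th International Joint Conference on Artificial Intelligence}.

\bibitem[Martini(2016)]{Martini16}
Martini, G. 2016. ``Strategy-Proof and Fair Assignment Is Wasteful.'' \emph{Games and Economic Behavior} 98: 172--179.

\bibitem[Mennle and Seuken(2020)]{MS20}
Mennle, T., and S. Seuken. 2020. ``Two New Impossibility Results for the Random Assignment Problem.'' arXiv:2007.07100.

\bibitem[Mennle and Seuken(2021)]{MS21}
Mennle, T., and S. Seuken. 2021. ``Partial Strategyproofness: Relaxing Strategyproofness for the Random Assignment Problem.'' \emph{Journal of Economic Theory} 191: 105144. arXiv:1401.3675.

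\bibitem[Nesterov(2017)]{Nesterov17}
Nesterov, A.~S. 2017. ``Fairness and Efficiency in Strategy-Proof Object Allocation Mechanisms.'' \emph{Journal of Economic Theory} 170: 145--168.

\bibitem[Walker(1980)]{Walker80}
Walker, M. 1980. ``On the Nonexistence of a Dominant Strategy Mechanism for Making Optimal Public Decisions.'' \emph{Econometrica} 48: 1521--1540.

\bibitem[Wang et~al.(2020)]{WWZ20}
Wang, Z., Z. Wei, and J. Zhang. 2020. ``Bounded Incentives in Manipulating the Probabilistic Serial Rule.'' arXiv:2001.10640.

\bibitem[Zhou(1990)]{Zhou90}
Zhou, L. 1990. ``On a Conjecture by Gale about One-Sided Matching Problems.'' \emph{Journal of Economic Theory} 52: 123--135.

\end{thebibliography}

\end{document}
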